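\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{float}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\MC}{MC}
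\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\poly}{poly}

\title{Multicalibrating Any Learner Costs a Constant Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is usually made multicalibrated by withholding part of its training data and post-processing on that part. The number of labels withheld grows linearly with the complexity $d$ of the class of tests. We show that, with unlabeled data, this cost can be made independent of $d$. For every learner that uses $n\ge C_\eps d$ labeled examples, there is a learner that uses $n+\poly(1/\eps)$ labeled and $C_\eps d$ unlabeled examples and, on every distribution, has expected squared error at most $\eps$ larger and expected multicalibration error at most $\eps$. Nothing is assumed about the original learner. The same number of labels gives swap and level-set multicalibration. We also show that without unlabeled data, $\Omega(d)$ additional labels are needed at every fixed ratio $n/d$, however the training data are reused. The main step is a pinning lemma that holds uniformly over a class of tests. It implies that, for a fixed feature distribution, the rounded Bayes predictor is multicalibrated at all but $O(\eps^{-6})$ sample sizes above $C_\eps d$. The general conversion is information-theoretic, and $C_\eps=\exp(\poly(1/\eps))$.
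\end{abstract}

\section{Introduction}

A predictor $f$ is \textit{multicalibrated} with respect to a class of tests $\cB$ if no test correlates with its residuals on any of its level sets \cite{hkrr}:
\[
\E_{(x,y)\sim\cD}\left[b(x)(y-f(x))\mid f(x)=r\right]\approx 0\qquad\text{for all } b\in\cB .
\]
One rarely wants this property alone. Typically there is already a learning algorithm that predicts well, using structure far beyond what $\cB$ expresses, and the goal is to add multicalibration while keeping its accuracy. The standard method splits the data. One part trains an initial predictor, and the other is given to a boosting procedure that repairs it \cite{hkrr,kgz,lsboost,mcgrad,featureboost}.

The labels used for repair are lost to training. Hansen et al.~\cite{hansen} found that, once this is accounted for, post-processing often does no better than training on all the data. In their study of augmented feature boosting, Globus-Harris and Livni Navon \cite{featureboost} accordingly ask whether multicalibration is worth the training data given up for it, and they look for a post-processor that needs fewer samples.

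There is a limit to that approach, since learning a multicalibrated predictor for a class of dimension $d$ can require $\Omega(d)$ labels. But this limit counts the labels needed \textit{in total}. It does not say that they must be kept from the learner. The difficulty is that the learner may fit its training set perfectly, leaving no residuals to audit, and may change its output completely when one example is removed. So we ask:

\begin{center}
\textit{How many labels does it cost to make an arbitrary learner multicalibrated?}
\end{center}

We show that when the training set is a large enough multiple of $d$, the answer does not depend on $d$. An additional sample of size proportional to $d$ is necessary, but all except a constant number of its points may be unlabeled.

\subsection{Our results}

We work with binary labels. The multicalibration error is that of the trained predictor on the true distribution. It is averaged over the training data only \textit{after} the worst test has been chosen.

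\begin{itemize}
\item \textbf{Any learner can be multicalibrated with a constant number of labels} (Theorem~\ref{thm:main}). If $\sA$ uses $n\ge C_\eps d$ labeled examples, then some learner with $O(\eps^{-10})$ more labeled examples and $C_\eps d$ unlabeled ones matches the squared error of $\sA$ up to $\eps$ and is $\eps$-multicalibrated, on every distribution. The same number of labels gives each guarantee in the hierarchy of \cite{featureboost}, and gives a predictor that a round of augmented feature boosting cannot substantially improve (Corollary~\ref{cor:augmented}).

\item \textbf{Optimal learners are already multicalibrated} (Theorem~\ref{thm:bayes} and Corollary~\ref{cor:unlucky}). Fix the feature distribution and any prior on the labels. If $n\ge C_\eps d$ and \textit{one} more label barely reduces the Bayes risk, then the rounded Bayes predictor is multicalibrated. Hence at most $O(\eps^{-6})$ such sample sizes are exceptional.

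\item \textbf{Both resources are necessary} (Theorems~\ref{thm:labels} and~\ref{thm:points}). No amount of unlabeled data brings the number of extra labels below $\log_2(1/\eps)-7$. For every fixed ratio $n/d$, even multiaccuracy with a small absolute constant error requires $\Omega(d)$ extra examples. This holds against all learners, including every form of cross-fitting.
\end{itemize}

Thus, for small fixed $\eps$ and large fixed $n/d$, the label cost is $\Theta(d)$ without unlabeled data and $\Theta(1)$ with it. We do not determine the dependence on $\eps$. Our $C_\eps$ is exponential in a polynomial of $1/\eps$, and the general conversion comes from a minimax argument and is not computationally efficient. For disjoint groups we give an efficient algorithm with polynomial parameters (Theorem~\ref{thm:local}).

The proof must rule out a correlation between the residual and $b(x)s(x)$, where $s$ is the indicator of a level set. The function $s$ depends on the whole training set and may be arbitrarily complex, so uniform convergence does not apply to it. We remove $s$ by drawing two labelings from the posterior and multiplying them. A violation then leaves a low-complexity component in the product. This component is determined by the two labelings alone, without reference to which points were labeled, so uniform convergence \textit{does} apply to it. Finally, we show that revealing the label of a point raises this component at that point, which uniform convergence forbids.

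\subsection{Related works}

Collina et al.~\cite{collina} determined the sample complexity of multicalibration for polynomially many groups. Noarov and Roth \cite{deterministic} attain $\tilde O(\eps^{-2}\log|\cB|+\eps^{-3})$ with a deterministic predictor, and Okoroafor \cite{okoroafor} gives oracle-efficient algorithms. When used to post-process a learner, these algorithms take their whole sample from a labeled holdout. The analyses of augmented feature boosting require either an initial predictor independent of the sample \cite{haimovich} or an initial class of bounded pseudodimension \cite{featureboost}. We know of no earlier guarantee for arbitrary learners whose label cost is sublinear in $d$.

B{\l}asiok et al.~\cite{blasiok} show that optimal neural networks are multicalibrated at all but a bounded number of network sizes, with a bound that grows with the size of the tests. Corollary~\ref{cor:unlucky} is an analogue for sample sizes. The corresponding direct argument, which repairs the Bayes predictor on a holdout, bounds the number of exceptions by $d\cdot\poly(1/\eps)$. We remove the factor $d$.

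Limits on evaluating a learner without fresh data are studied by Luo and Barber \cite{luo}, Nachum et al.~\cite{nachum} and Talwar \cite{talwar}. Our problem differs in that we may replace the learner and need not estimate its error.

Lemma~\ref{lem:pinning} builds on the pinning lemma of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}, which says that revealing a few random coordinates makes most pairs of coordinates nearly independent. Products of posterior samples are the overlaps of statistical physics; see \cite{bp}. We approximate them using the energy increment argument behind strong regularity \cite{afks}, in the functional setting of \cite{ttv,supersim}. Our lower bound uses additive secret sharing as in \cite{isn}.

\section{Preliminaries}

The feature space $\cX$ is finite, and no bound depends on its size. We write $\cD$ for a distribution on $\cX\times\{0,1\}$, $\cB\subseteq[-1,1]^{\cX}$ for the class of tests, and $\clip$ for clipping to $[-1,1]$.

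\begin{definition}[Errors of a predictor]
For $f:\cX\to[0,1]$, let $L_\cD(f)=\E_\cD[(f(x)-y)^2]$ and
\[
\MA_\cD(f)=\sup_{b\in\cB}\left|\E_\cD[b(x)(y-f(x))]\right|,\qquad
\MC_\cD(f)=\sum_{r\in f(\cX)}\sup_{b\in\cB}\left|\E_\cD[b(x)\one(f(x)=r)(y-r)]\right| .
\]
\end{definition}

Here $\MC$ is the \textit{swap} multicalibration error \cite{swap}. The usual multicalibration error has the supremum outside the sum, and lies between the multiaccuracy error $\MA$ and $\MC$.

\begin{definition}[Learner]
An $(n,u)$-learner $\sM$ is a possibly randomized map from $n$ labeled and $u$ unlabeled examples to a predictor $f:\cX\to[0,1]$. We write $L_\cD(\sM)$, $\MA_\cD(\sM)$ and $\MC_\cD(\sM)$ for the expected errors of its output when the examples are drawn independently from $\cD$.
\end{definition}

\begin{definition}[Complexity]
Let $\Rad_k(\cF)=\max_{x_1,\dots,x_k}\E\sup_{F\in\cF}|\frac1k\sum_i\sigma_iF(x_i)|$, where the $\sigma_i$ are independent uniform signs. For $d\ge1$, the class $\cB$ has complexity at most $d$ if $\Rad_k(\cB)\le\sqrt{d/k}$ for all $k$.
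\end{definition}

A finite class has complexity at most $2\ln(2|\cB|)$, and a class of pseudodimension $p\ge 1$ has complexity $O(p)$. We use the following standard facts \cite{bm}: $\Rad_k$ is unchanged by taking the closed symmetric convex hull, it is subadditive under sums and unions, and $\Rad_k(\psi\circ\cF)\le2\Rad_k(\cF)$ for every $1$-Lipschitz $\psi$ with $\psi(0)=0$.

\begin{definition}[Discretization]
Let $\cS_K$ be the partition of $[0,1]$ into $K$ equal bins, and let $\bar f(x)$ be the midpoint of the bin containing $f(x)$. Put
\[
\Err_\cD(f)=\sum_{S\in\cS_K}\sup_{b\in\cB}\left|\E_\cD[b(x)\one(f(x)\in S)(y-f(x))]\right| .
\]
\end{definition}

Since $|\bar f-f|\le1/(2K)$, we have
\begin{equation}\label{eq:round}
L_\cD(\bar f)\le L_\cD(f)+\frac1K,\qquad \MC_\cD(\bar f)\le\Err_\cD(f)+\frac1{2K}.
\end{equation}

\begin{definition}[Bayes predictor]
A prior $\pi$ is a finitely supported distribution over distributions $\cD$. Draw $\cD\sim\pi$, and then draw $n$ labeled examples, $u$ unlabeled examples and a test example $(x,y)$ from $\cD$. The Bayes predictor $f_{n,u}(x)$ is the conditional expectation of $y$ given $x$ and the training data. Its risk is $R(n,u)=\E[(f_{n,u}(x)-y)^2]$.
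\end{definition}

The risk lies in $[0,1/4]$, is nonincreasing in both arguments, and is at most the average squared error under $\pi$ of any $(n,u)$-learner. When information is added, the drop in risk equals the mean squared change in the prediction.

\section{Local Holdouts for Disjoint Groups}

We begin with a case in which the reason for the saving is easy to see. Suppose that $\cX$ is partitioned into groups $X_1,\dots,X_d$, and that $\cB$ consists of the $[-1,1]$-valued functions that are constant on each group. To predict on one group, we only need a holdout from that group. Removing it is hidden by the natural fluctuation in the number of examples that the group receives.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE {\bf Input:} An $(n,0)$-learner $\sA$, $n+m$ labeled examples, and a number of bins $K$.
\FOR{$j=1,\dots,d$}
\IF{fewer than $m$ examples lie in $X_j$}
\STATE Let $f=1/2$ on $X_j$.
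\ELSE
\STATE Hold out the first $m$ examples in $X_j$. Run $\sA$ on the other $n$, in random order, to get $f_j$.
\STATE For $x\in X_j$, let $f(x)$ be the mean label of the held-out points that $f_j$ puts in the same bin as $x$, or $1/2$ if there are none.
\ENDIF
\ENDFOR
\STATE {\bf Output:} $f$
\end{algorithmic}
\caption{LocalHoldout}\label{alg:local}
\end{algorithm}

\begin{theorem}\label{thm:local}
On every distribution, the learner $\sM$ of Algorithm~\ref{alg:local} satisfies
\[
L_\cD(\sM)\le L_\cD(\sA)+\frac1K+\frac Km+O\big(m\sqrt{d/n}\big),\qquad
\MC_\cD(\sM)\le\sqrt{K/m}+O\big(m\sqrt{d/n}\big).
\]
In particular, $K\asymp\eps^{-1}$ and $m\asymp\eps^{-3}$ give errors $O(\eps)$ whenever $n\ge d\eps^{-8}$.
\end{theorem}

\begin{proof}
Fix a group of mass $w>0$. The number of its examples, minus $m$, is distributed as $\Bin(n,w)-\Bin(m,1-w)$ with independent terms. By unimodality, a unit shift of $\Bin(n,w)$ changes it in total variation by its largest atom, which is $O(1/\sqrt{nw(1-w)})$. So this number is within $O(m/\sqrt{nw})$ of $\Bin(n,w)$ in total variation. Given a nonnegative value of it, the input to $\sA$ is distributed as an independent sample conditioned on that count. Hence, up to probability $O(m/\sqrt{nw})$, the algorithm takes the second branch and $f_j$ has the law of the output of $\sA$. Weighting by $w$ and summing over groups gives $O(m\sqrt{d/n})$.

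In the second branch, the held-out examples are independent draws from the group, independent of $f_j$. A bin of conditional mass $w'$ receives $m'\sim\Bin(m,w')$ of them. Its label mean is therefore estimated with mean squared error at most $\E[1/(m'+1)]\le1/(mw')$. So on this group, $f$ has expected squared distance at most $K/m$ from the predictor that outputs the true bin means. That predictor has squared error at most that of $\bar f_j$, and its residual has mean zero on each bin. Both bounds follow, using \eqref{eq:round} and Cauchy--Schwarz.
\end{proof}

When groups overlap there is no longer one group from which to hold out. In fact, Theorem~\ref{thm:points} shows that no method without unlabeled data extends Theorem~\ref{thm:local} to all classes.

\section{A Pinning Lemma for All Tests at Once}

Draw $\cD$ from a prior, and draw a \textit{pool} of examples $(x_i,Y_i)$, $i\in[2k]$, from $\cD$. Let $\omega$ be any fixed number of further labeled and unlabeled examples. We observe $\omega$, all features in the pool, and half of its labels:
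\[
\cG=\sigma(\omega,x_1,\dots,x_{2k},Y_1,\dots,Y_k).
\]
The value of one more label is
\[
\Delta=\E\Big[\big(\E[Y_{2k}\mid\cG,Y_{k+1}]-\E[Y_{2k}\mid\cG]\big)^2\Big].
\]

\begin{lemma}[Uniform pinning]\label{lem:pinning}
There is an absolute constant $C_0\ge1$ with the following property. Let $\cB$ have complexity at most $d$, let $\zeta\in(0,1]$, and let $k\ge d\exp(C_0\zeta^{-16})$. Let $b$ be a random element of the closure of $\cB\cup-\cB$, depending arbitrarily on $\cD$ and all of the data, and put
\[
\gamma^2=\frac1k\sum_{i>k}\E\big[\Cov(b(x_i),Y_i\mid\cG)^2\big].
\]
Then $\gamma^4\le\Delta+\zeta$.
\end{lemma}

The test $b$ may carry about $d$ bits of information on the hidden labels, yet $d$ does not multiply $\Delta$. The rest of this section proves the lemma.

Let $Y'$ be a copy of the label vector $Y$ that is conditionally independent of it given $\cG$. For random vectors in $\R^{2k}$, products are coordinatewise, and
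\[
\av(F)=\frac1{2k}\sum_iF_i,\qquad\langle F,G\rangle=\E[\av(FG)],\qquad\|F\|^2=\langle F,F\rangle .
\]
Put $W=YY'$, $Z=Y-\E[Y\mid\cG]$ and $V_i=\Var(Y_i\mid\cG)$. Let $v_i=Z_i/\sqrt{V_i}$, with $v_i=0$ if $V_i=0$. Define $Z'$ and $v'$ from $Y'$ in the same way. Note that $v_i=0$ for $i\le k$, and that $\|vv'\|\le1$.

\subsection{Approximating the product of two labelings}

Set $\eta=(\zeta/44)^4$, $J=\lceil\eta^{-2}\rceil$ and $D=J+2$. Let $\cK_0$ be the closed symmetric convex hull of $\cB\cup\{1\}$. Given $\cK_j$, let $\cK_j^{(D)}$ be the convex hull of all products of $D$ members of $\cK_j$. Since $1\in\cK_j$, it also contains the shorter products. Let $\cK_{j+1}$ be the convex hull of $\{\clip(F):F\in2^D\cK_j^{(D)}\}$. These classes are nested, compact, symmetric and convex subsets of $[-1,1]^\cX$.

We have $FG=\psi(F+G)-\psi(F-G)$, where $\psi(s)=s^2/4$ is $1$-Lipschitz on $[-2,2]$. So the product of two $[-1,1]$-valued classes has Rademacher complexity at most four times the sum of theirs. By induction $\Rad_k(\cK_j^{(D)})\le8^{D-1}\Rad_k(\cK_j)$, and hence $\Rad_k(\cK_{j+1})\le16^D\Rad_k(\cK_j)$. Therefore
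\begin{equation}\label{eq:rho}
\Rad_k(\cK_j)\le\rho:=2\cdot16^{DJ}\sqrt{d/k}\qquad\text{for all }j\le J .
\end{equation}

From now on we identify a function with its vector of values on the pool. Let $q^{(j)}$ be the Euclidean projection of $W$ onto $\cK_j$. The numbers $e_j=\|W-q^{(j)}\|^2$ are nonincreasing and lie in $[0,1]$, so $e_j-e_{j+1}\le\eta^2$ for some $j<J$. Fix this nonrandom $j$ and write $q=q^{(j)}$.

The vector $q$ is a function of $(x_1,\dots,x_{2k},Y,Y')$ alone. It is symmetric in $Y$ and $Y'$. Since the projection is unique, permuting the pool permutes the coordinates of $q$.

Call a random vector $G$ \textit{admissible} if $G\in2^{D-1}\cK_j^{(D)}$ almost surely and $\|G\|\le1$.

\begin{claim}\label{cl:regular}
Every admissible $G$ satisfies $|\langle W-q,G\rangle|\le\eta$.
\end{claim}

\begin{proof}
Both vectors $\clip(q\pm\eta G)$ lie in $\cK_{j+1}$, and clipping does not increase the distance to $W$. Hence $e_{j+1}\le e_j\mp2\eta\langle W-q,G\rangle+\eta^2$.
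\end{proof}

\subsection{A correlated test is visible in the approximation}

\begin{claim}\label{cl:visible}
$\gamma^4\le8\langle ZZ',q\rangle+16\eta$.
\end{claim}

\begin{proof}
Center $q$ in both of its arguments:
\[
q^\circ=q-\E[q\mid\cG,Y]-\E[q\mid\cG,Y']+\E[q\mid\cG].
\]
This operation is an orthogonal projection, and it maps $W$ to $ZZ'$. As $q^\circ\in4\cK_j$ and $\|q^\circ\|\le1$, it is admissible. Claim~\ref{cl:regular} gives
\[
\|q^\circ\|^2=\langle q,q^\circ\rangle\le\langle W,q^\circ\rangle+\eta=\langle ZZ',q\rangle+\eta .
\]
Next let $\beta=\E[b\mid\cG,Y]-\E[b\mid\cG]\in2\cK_0$, and let $\beta'$ be the same function of $(\cG,Y')$. Each $\beta_i$ has conditional mean zero and conditional variance at most one. So $G=\beta\beta'$ is admissible and is fixed by the centering. Also $\E[Y_iY_i'\beta_i\beta_i'\mid\cG]=\Cov(b(x_i),Y_i\mid\cG)^2$, which vanishes for $i\le k$. Therefore
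\[
\gamma^2/2=\langle W,G\rangle\le\langle q,G\rangle+\eta=\langle q^\circ,G\rangle+\eta\le\|q^\circ\|+\eta .
\]
Squaring gives $\gamma^4\le8\|q^\circ\|^2+8\eta^2$, and the claim follows.
\end{proof}

\subsection{The approximation is nearly positive semidefinite}

We will be able to bound $\langle vv',q\rangle$, which differs from $\langle ZZ',q\rangle$ by the weights $1/V_i$. These weights depend on the data in an uncontrolled way. To compare the two quantities, we show that the contribution of each coordinate is nearly nonnegative.

\begin{claim}\label{cl:psd}
$4\langle ZZ',q\rangle\le\langle vv',q\rangle+(2\eta)^{1/4}$.
\end{claim}

\begin{proof}
Condition on $\cG$. Consider functions of $Y$ with the inner product $(\phi,\chi)=\E[\phi(Y)\chi(Y)\mid\cG]$. For each $i$, the kernel $q_i(Y,Y')$ defines a self-adjoint operator $Q_i$ on this finite-dimensional space. Its eigenvalues $\sigma$ satisfy $\sum\sigma^2=\E[q_i^2\mid\cG]\le1$. Write $\sigma_-=\max(-\sigma,0)$, and let $\lambda_i$ be the largest value of $\sigma_-$ among them.

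For $\sigma\in[-1,1]$, let $P(\sigma)$ be the expected negative part of the average of $J$ independent signs of mean $\sigma$. Then $0\le P\le1$ and $|P(\sigma)-\sigma_-|\le J^{-1/2}\le\eta$. Summing over the $2^J$ outcomes shows that $P$ is a polynomial of degree at most $J$ whose coefficients have absolute sum at most $2^J$.

Let $G_i(Y,Y')$ be the kernel of $Q_i^2P(Q_i)$. The kernel of $Q_i^t$ is the average of
\[
q_i(Y,Y^1)\,q_i(Y^1,Y^2)\cdots q_i(Y^{t-1},Y')
\]
over further conditionally independent copies of $Y$. For $t\le D$, as a vector indexed by $i$, it lies in $\cK_j^{(D)}$. Hence $G\in2^J\cK_j^{(D)}$. Also $\E[G_i^2\mid\cG]=\sum\sigma^4P(\sigma)^2\le1$, so $G$ is admissible.

The operator $Q_i^2P(Q_i)$ is positive semidefinite and $W_i=Y_iY_i'$, so $\langle W,G\rangle\ge0$. Thus $\langle q,G\rangle\ge-\eta$ by Claim~\ref{cl:regular}. On the other hand,
\[
\E[q_iG_i\mid\cG]=\sum\sigma^3P(\sigma)\le-\sum\sigma_-^4+\eta\sum|\sigma|^3\le-\lambda_i^4+\eta .
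\]
It follows that $\E[\av(\lambda^4)]\le2\eta$, and so $\E[\av(\lambda)]\le(2\eta)^{1/4}$. Finally, $Q_i+\lambda_iI$ is positive semidefinite and $V_i\le1/4$, which gives
\[
(Z_i,Q_iZ_i)\le V_i\,(v_i,(Q_i+\lambda_iI)v_i)\le\tfrac14\big((v_i,Q_iv_i)+\lambda_i\big).
\]
Average over $i$ and $\cG$.
\end{proof}

\subsection{Revealing one more label}

\begin{claim}\label{cl:reveal}
$\langle vv',q\rangle\le\dfrac\Delta4+\dfrac1{16k}+\rho+\sqrt{2\eta}$.
\end{claim}

\begin{proof}
Let $\E^+$ denote expectation when $Y'$ is instead a conditionally independent copy of $Y$ given $\cG$ \textit{and} $Y_{k+1}$. Write $p=\E[Y_{k+1}\mid\cG]$. If $0<p<1$, the new law of $(Y,Y')$ given $\cG$ has density
\[
\frac{Y_{k+1}Y'_{k+1}}{p}+\frac{(1-Y_{k+1})(1-Y'_{k+1})}{1-p}=1+v_{k+1}v'_{k+1}
\]
with respect to the old one. The right side is also the density when $p\in\{0,1\}$.

Let $h=\frac1{2k}\sum_{i\le k}(q_i-q_{k+i})$. Under $\E^+$ the indices $1,\dots,k+1$ are exchangeable, and under $\E$ the indices $k+1,\dots,2k$ are exchangeable. Since $q$ commutes with permutations,
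\[
\E^+[q_{k+1}-\av(q)]=\E^+[h],\qquad \E[q_{k+1}-\av(q)]=-\E[h].
\]
Now $|h|\le\sup_{F\in\cK_j}|\frac1{2k}\sum_{i\le k}(F(x_i)-F(x_{k+i}))|$. This bound involves only the features, whose law is the same in both cases. Swapping $x_i$ and $x_{k+i}$ at random shows that its expectation is at most $\Rad_k(\cK_j)\le\rho$. Subtracting the two identities gives $\E[v_{k+1}v'_{k+1}(q_{k+1}-\av(q))]\le2\rho$. The same holds at every index $i>k$, and $v_i=0$ at the others. Hence
\begin{equation}\label{eq:stein}
\langle vv',q\rangle\le\rho+\E[\av(vv')\av(q)].
\end{equation}

The constant vector with entries $\frac12\av(W-q)$ is admissible, so $\E[\av(W-q)^2]\le2\eta$. By Cauchy--Schwarz, replacing $\av(q)$ by $\av(W)$ in \eqref{eq:stein} costs at most $\sqrt{2\eta}$. What remains is
\[
\E[\av(vv')\av(W)]=\frac1{4k^2}\sum_{i,l>k}\E\big[\E[v_iY_l\mid\cG]^2\big].
\]
A term with $i=l$ equals $\E[V_i]\le1/4$. Because $Y_i$ is binary, $\E[Y_l\mid\cG,Y_i]-\E[Y_l\mid\cG]=v_i\,\E[v_iY_l\mid\cG]$. So every term with $i\ne l$ equals $\Delta$.
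\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pinning}]
Claims~\ref{cl:visible}, \ref{cl:psd} and~\ref{cl:reveal} give
\[
\gamma^4\le\frac\Delta2+\frac1{8k}+2\rho+2\sqrt{2\eta}+2(2\eta)^{1/4}+16\eta\le\Delta+\frac1{8k}+2\rho+22\eta^{1/4}.
\]
The last term is $\zeta/2$. Since $DJ=O(\zeta^{-16})$, \eqref{eq:rho} shows that $1/(8k)+2\rho\le\zeta/2$ when $C_0$ is large enough.
\end{proof}

\section{From Optimal Learners to Arbitrary Learners}

\subsection{When one more label does not help, the Bayes predictor is multicalibrated}

\begin{theorem}\label{thm:bayes}
Let $\cB$ have complexity at most $d$, let $\zeta\in(0,1]$, and let $n\ge k\ge d\exp(C_0\zeta^{-16})$. For any prior and any $u\ge0$, put $\delta=R(n,u)-R(n+1,u+k)$. Then for every $K$,
\[
\E\big[\Err_\cD(f_{n,u})\big]\le2\sqrt K\,(\delta+\zeta)^{1/4}.
\]
\end{theorem}

\begin{proof}
Write $f=f_{n,u}$. For each bin $S$, choose $b_S$ in the closure of $\cB\cup-\cB$ that attains the supremum in $\Err_\cD(f)$ with a nonnegative sign. It is a function of $\cD$ and the training data.

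Form a pool from $k$ of the labeled training examples followed by $k$ fresh examples, and let $\omega$ be the rest of the training data. Since the second half of the pool is fresh,
\[
\E[\Err_\cD(f)]=\frac1k\sum_{i>k}\E\Big[\sum_{S\in\cS_K}b_S(x_i)\one(f(x_i)\in S)\,(Y_i-f(x_i))\Big].
\]
For $i>k$, the value $\E[Y_i\mid\cG]$ is the Bayes prediction from $n$ labeled and $u+k-1$ unlabeled examples. Replacing the residual by $Y_i-\E[Y_i\mid\cG]$ therefore costs at most $\sqrt{R(n,u)-R(n,u+k-1)}\le\sqrt\delta$. The indicators are $\cG$-measurable, so the resulting expression is
\[
\sum_{S}\frac1k\sum_{i>k}\E\big[\one(f(x_i)\in S)\Cov(b_S(x_i),Y_i\mid\cG)\big]
\le\sum_S\sqrt{\Pr[f(x_{2k})\in S]}\;(\Delta+\zeta)^{1/4}\le\sqrt K(\Delta+\zeta)^{1/4},
\]
by Cauchy--Schwarz and Lemma~\ref{lem:pinning}. Finally, $\Delta=R(n,u+k-1)-R(n+1,u+k-2)\le\delta$ and $\sqrt\delta\le\delta^{1/4}$.
\end{proof}

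\begin{corollary}\label{cor:unlucky}
Let $\cB$ have complexity at most $d$, and suppose that all distributions in the support of the prior have the same feature distribution. Let $\eps\in(0,1)$ and $K=\lceil1/\eps\rceil$. Then $\E[\MC_\cD(\bar f_{n,0})]\le\eps$ for all but at most $512\eps^{-6}$ values of $n\ge d\exp(\poly(1/\eps))$.
\end{corollary}

\begin{proof}
Unlabeled examples carry no information, so $\delta=R(n,0)-R(n+1,0)$. These numbers sum to at most $1/4$. Take $\zeta=\eps^6/2048$. Then $\delta\le\zeta$ for all but $512\eps^{-6}$ values of $n$. For those, Theorem~\ref{thm:bayes} and \eqref{eq:round} bound the error by $2\sqrt{2/\eps}\,(2\zeta)^{1/4}+\eps/2=\eps$.
\end{proof}

\subsection{When the learner is arbitrary, a constant number of labels suffices}

We now remove the prior. The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, $m=\lceil(4/\eps)^{10}\rceil$ and $K=\lceil2/\eps\rceil$. There is $C_\eps=\exp(\poly(1/\eps))$ such that the following holds. Let $\cB$ have complexity at most $d$, let $n\ge C_\eps d$, and let $\sA$ be any $(n,0)$-learner. Then there is an $(n+m,u)$-learner $\sM$ with $u\le C_\eps d$, whose predictions are midpoints of bins in $\cS_K$, such that for every distribution $\cD$,
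\[
L_\cD(\sM)\le L_\cD(\sA)+\eps\qquad\text{and}\qquad\MC_\cD(\sM)\le\eps .
\]
\end{theorem}

\begin{proof}
Take $\zeta=1/m$, $k=\lceil d\exp(C_0m^{16})\rceil$, $u=mk$ and $C_\eps=2m\exp(C_0m^{16})$.

There are finitely many deterministic $(n+m,u)$-learners that predict midpoints, so the randomized ones form a simplex. Each required inequality is a closed linear constraint on this simplex. If the constraints have no common solution, then by compactness finitely many of them have none. By the minimax theorem, some convex combination of these is violated by every learner. It therefore suffices to show that for any two priors $\pi_1,\pi_2$, some learner satisfies
\begin{equation}\label{eq:twopriors}
\E_{\cD\sim\pi_1}[L_\cD(\sM)-L_\cD(\sA)]\le\eps\qquad\text{and}\qquad\E_{\cD\sim\pi_2}[\MC_\cD(\sM)]\le\eps .
\end{equation}

Let $\pi$ be the prior proportional to $\pi_1+\frac\eps2\pi_2$, with Bayes risks $R$. The $m$ differences
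\[
R(n+j,jk)-R(n+j+1,(j+1)k),\qquad 0\le j<m,
\]
sum to at most $1/4$. Fix $j$ for which the difference is at most $1/m$. Let $f=f_{n+j,jk}$ be the Bayes predictor for $\pi$, and let $\sM$ output $\bar f$.

Under $\pi$, the average of $L_\cD(f)-L_\cD(\sA)$ is at most zero. Under $\pi_2$ it is at least $-1$, so under $\pi_1$ it is at most $\eps/2$. Rounding adds at most $1/K\le\eps/2$. This is the first half of \eqref{eq:twopriors}.

For the second half, $\Err$ is nonnegative, $\pi_2\le(3/\eps)\pi$ and $K\le3/\eps$. So Theorem~\ref{thm:bayes} gives
\[
\E_{\pi_2}[\Err_\cD(f)]\le\frac3\eps\cdot2\sqrt{\frac3\eps}\left(\frac2m\right)^{1/4}\le\frac\eps2 .
\]
Rounding adds at most $\eps/4$.
\end{proof}

\subsection{When the tests are richer, the number of labels is unchanged}

Stronger guarantees require more expressive classes, and in \cite{featureboost} this increases the sample needed for boosting. In Theorem~\ref{thm:main} it affects only the required values of $n$ and $u$.

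\begin{corollary}\label{cor:augmented}
With the same $m$, and the same bound on squared error, the learner in Theorem~\ref{thm:main} can be chosen to give either of the following guarantees for its output $f$.
\begin{enumerate}
\item Let $\cA$ be a class of maps $\cX\times[0,1]\to[0,1]$ such that each slice $\{a(\cdot,r):a\in\cA\}$ has complexity at most $d_0$. Taking $d=4K^2d_0$, we have
\[
\E\Big[L_\cD(f)-\inf_{a\in\cA}L_\cD\big(x\mapsto a(x,f(x))\big)\Big]\le2\eps .
\]
\item Let $\cB_0\subseteq[0,1]^\cX$ have pseudodimension $p\ge1$, and let $\cS'$ partition $[0,1]$ into intervals. Taking $d=O(p|\cS'|^2)$, we have level-set multicalibration \cite{hu,featureboost}:
\[
\E\Big[\sup_{b\in\cB_0}\sum_{r}\sum_{S'\in\cS'}\big|\E_\cD[\one(f(x)=r,\,b(x)\in S')(y-r)]\big|\Big]\le\eps .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the first, use the tests $a(\cdot,r)-r$, where $r$ ranges over the $K$ midpoints, and note that $(r-y)^2-(a-y)^2\le2(a-r)(y-r)$. For the second, use the tests $\sum_{S'}\sigma_{S'}\one(b(x)\in S')$ with arbitrary signs $\sigma_{S'}$. Both complexity bounds follow from subadditivity. In the second case, each interval indicator is a difference of two threshold indicators, from classes of VC dimension at most $p$.
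\end{proof}

\section{Necessity of the Additional Data}

\subsection{Some additional labels are necessary}

\begin{theorem}\label{thm:labels}
Let $\cB=\{1\}$ and $n\ge4$. There is an $(n,0)$-learner $\sA$ such that, for every $u$, any $(n+m,u)$-learner satisfying both inequalities of Theorem~\ref{thm:main} on all distributions has $m\ge\log_2(1/\eps)-7$.
\end{theorem}

\begin{proof}
We may assume $\eps\le1/16$. Let $x$ be uniform on $\mathbb F_2^{n-3}$, and let $\sA$ output a parity consistent with its sample if there is one. The first $n$ features fail to span the space with probability at most $1/8$. So when the labels are given by a parity, $L_\cD(\sA)\le1/16$ and $L_\cD(\sM)\le1/8$. The output $f$ of $\sM$ then has $\E|f(x)-\frac12|\ge\frac12-\sqrt{1/8}\ge\frac18$. Spanning samples contribute at least $1/16$ to this expectation.

Choose the parity uniformly. On a spanning sample, the label vector is then uniform on a set of size $2^{n-3}$. If the labels are instead fair coins, each of these vectors has probability $2^{-n-m}$. So under fair coins, $\MC_\cD(\sM)=\E|f(x)-\frac12|\ge2^{-m-3}/16$.
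\end{proof}

\subsection{Without unlabeled data, linearly many labels are necessary}

\begin{theorem}\label{thm:points}
Let $c=10^{-7}$. For every $C\ge1$ there is $c_C>0$ such that the following holds for all sufficiently large $n$. There are a finite domain, a class $\cB$ of complexity at most $d=n/C$, and an $(n,0)$-learner $\sA$ such that every $(n+\lfloor c_Cn\rfloor,0)$-learner $\sM$ satisfies, on some distribution,
\[
L_\cD(\sM)>L_\cD(\sA)+c\qquad\text{or}\qquad\MA_\cD(\sM)>c .
\]
\end{theorem}

A learner may ignore labels, so this also shows that $m+u$ in Theorem~\ref{thm:main} must grow linearly with $d$ at each fixed ratio $n/d$.

In the construction, the training set sometimes unlocks a message proving that a test point is positive. The right prediction on the remaining points depends on how often this happens. We make that frequency depend on signs that the training data never reveal, and we let $\cB$ contain a test matched to those signs.

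Choose parameters in the following order. Let $\kappa\le1/2$ be the reciprocal of an integer, small in terms of $C$. Choose an integer $s$ with $2/(\kappa\sqrt s)\le c$. Choose an integer $p$ so large that $2s^3/(\kappa^2p)\le c$ and that $t=sp/\kappa^2$ satisfies $1+\ln t\le sp$. Put
\[
\mu=(1-\kappa)t,\qquad\varpi=\Pr[\mathrm{Poisson}(\mu)\ge t],\qquad H=\lfloor1/\varpi\rfloor,\qquad c_C=c/(H\mu).
\]
Finally let $N=n+\lfloor c_Cn\rfloor$, $w=\lceil N/\mu\rceil$ and $M=\lceil2(N+1)^2/c\rceil$.

\begin{example}\label{ex:hard}
There are $M$ individuals. Individual $i$ has a label $y_i\in\{0,1\}$, a hidden number $U_i\in[0,1]$, and a type $(r_i,a_i)\in[w]^H\times[p]^s$, all uniform and independent. The committee $\tau=(j,r)$ consists of the individuals with $r_i(j)=r$. Draw an independent uniform sign $\xi(\tau,l,z,T)$ for every committee $\tau$, every $l\in[s]$, $z\in[p]$, and every set $T$ of individuals. Write $T_{l,z}=\{i\in T:a_i(l)=z\}$, and for $a\in[p]^s$ put
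\[
\Sigma(\tau,T,a)=\frac1{\sqrt s}\sum_{l=1}^s\xi\big(\tau,l,a(l),T_{l,a(l)}\big),\qquad
\theta(\tau,T,a)=\frac12+\frac{|T|-t}{\sqrt s}+\frac12\clip\Sigma(\tau,T,a).
\]
Every triple $(\tau,T,i)$ with $i\notin T$ has a message about $i$. It equals $y_i\one(U_i\le\theta(\tau,T,a_i))$ if $T\cup\{i\}\subseteq\tau$ and $|T|\ge t$, and is zero otherwise. Each member of $T\cup\{i\}$ receives one bit, its share. The shares are uniform subject to their sum modulo two being the message, independently for different triples. The features of an individual are its name, its type and its shares. The distribution $\cD$ is uniform over the $M$ labeled individuals.
\end{example}

We average over this construction, and draw the training individuals and the test individual without replacement. By the choice of $M$, this changes the expectation of any $[-1,1]$-valued quantity by at most $c$. Call the training individuals $1,\dots,N$ and the test individual $0$. Apart from their names and types, their features reveal the messages with $T\cup\{i\}\subseteq\{0,\dots,N\}$ and are otherwise independent noise. Call these messages \textit{readable}.

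Let $T_\tau=\tau\cap[N]$, and call $\tau$ \textit{full} if $|T_\tau|\ge t$. Call the signs $\xi(\tau,l,z,(T_\tau)_{l,z})$ the \textit{top signs}. A message about a training individual $i$ never uses a top sign, because the relevant set $(T_\tau)_{l,a_i(l)}$ contains $i$ and $T$ does not.

We need two events, both determined by the types. Let $E_1$ be the event that individual $0$ lies in exactly one full committee and that at most $20w$ committees are full. Let $E_2$ be the event that, for each full committee $\tau$ containing $0$ and each $i\in T_\tau$, the vectors $a_i$ and $a_0$ agree in at most one coordinate.

\begin{claim}\label{cl:events}
For large $n$, we have $\Pr[E_1]\ge1/8$, $\Pr[E_2]\ge1-c$ and $\E\sum_{\tau\ni0}(|T_\tau|-t)_+\le2/\kappa$.
\end{claim}

\begin{proof}
The $H$ committees containing $0$ have independent counts $|T_\tau|\sim\Bin(N,1/w)$, which converge to $\mathrm{Poisson}(\mu)$ together with their means. Exactly one is full with limiting probability $H\varpi(1-\varpi)^{H-1}\ge1/(2e)$. The expected total number of full committees, divided by $w$, tends to $H\varpi\le1$. Markov's inequality and $1/(2e)-1/20>1/8$ give the first bound.

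From $t$ onwards, consecutive Poisson probabilities have ratio at most $1-\kappa$. Hence $\E(\mathrm{Poisson}(\mu)-t)_+\le\varpi/\kappa$, which gives the third bound. It follows that the full committees containing $0$ have at most $2t+2/\kappa\le4t$ training members in expectation. Each agrees with $a_0$ twice with probability at most $s^2/(2p^2)$. So $E_2$ fails with probability at most $2s^3/(\kappa^2p)\le c$.
\end{proof}

Define a predictor $f_N$ as follows. Given the counts $|T_\tau|$ of the committees containing the test individual, let
\[
\vartheta=\E\Big[\min\Big\{1,\ \max_{\tau\ni0\text{ full}}\Big(\frac12+\frac{|T_\tau|-t}{\sqrt s}+\frac12\clip\Sigma_\tau\Big)\Big\}\Big],\qquad g=\frac{1-\vartheta}{2-\vartheta}.
\]
Here the expectation is over independent $\Sigma_\tau$, each a sum of $s$ uniform signs divided by $\sqrt s$, and an empty maximum is zero. The predictor $f_N$ outputs $1$ if some readable message about the test individual is $1$, and $g$ otherwise. Let $\sA$ output the predictor $f_n$ defined in the same way from the first $n$ examples. The two predictions agree unless one of the last $N-n$ individuals shares a committee with $0$. This has probability at most $H(N-n)/w\le c$.

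\begin{claim}\label{cl:close}
If $L_\cD(\sM)\le L_\cD(\sA)+c$ for all $\cD$, then the output $f$ of $\sM$ satisfies $\E[(f(x_0)-f_N(x_0))^2]\le5c$.
\end{claim}

\begin{proof}
Let $\cH$ consist of the names and types of $0,\dots,N$, the pairs $(y_i,U_i)$ for $i\in[N]$, and all signs other than the top signs. It determines every readable message about a training individual, and it is independent of $y_0$, $U_0$ and the top signs.

On $E_2$, for a full committee $\tau\ni0$, adding a member of $T_\tau$ to $T$ changes $\Sigma(\tau,T,a_0)$ by at most $2/\sqrt s$. So $\theta(\tau,T,a_0)$ is nondecreasing in $T\subseteq T_\tau$. Some readable message about $0$ is therefore $1$ exactly when $y_0=1$ and $U_0\le\theta(\tau,T_\tau,a_0)$ for a full $\tau\ni0$. These thresholds use only top signs, so this has probability $\vartheta$ given $\cH$ and $y_0=1$. By Bayes' rule, on $E_2$ the value $f_N(x_0)$ is the conditional mean of $y_0$ given $\cH$ and the readable messages about $0$.

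Given that information, $f(x_0)$ is independent of $y_0$. Expanding the square at $x_0$,
\[
\E[(f-f_N)^2]\le\E[(f-y_0)^2]-\E[(f_N-y_0)^2]+2(1-\Pr[E_2]).
\]
The difference of losses is at most $3c$: one $c$ from the hypothesis, one from sampling without replacement, and one from replacing $f_n$ by $f_N$.
\end{proof}

A test in $\cB$ is specified by a set of at most $20w$ committees, with an $s\times p$ table of signs for each. On an individual of type $(r,a)$ that lies in exactly one of the chosen committees, its value is $\clip(s^{-1/2}\sum_l\xi_{l,a(l)})$, where $\xi$ is the table of that committee. On other individuals its value is zero.

\begin{claim}\label{cl:test}
We have $\ln|\cB|=O(\kappa^2n)$, with an absolute implied constant. There is a test $b\in\cB$, determined by the construction and the training set, with $\E[b(x_0)(f_N(x_0)-y_0)]\ge1/256-3c$.
\end{claim}

\begin{proof}
By Stirling's bound, $\varpi\ge e^{\kappa t}(1-\kappa)^t/(e\sqrt t)\ge e^{-\kappa^2t}/(e\sqrt t)$, so $\ln H\le2sp$. There are at most $H^{20w}(1+1/H)^{Hw}\le H^{20w}e^w$ choices of committees. Hence $\ln|\cB|=O(wsp)=O(\kappa^2n)$.

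Let $b$ use the full committees and their top signs, and let $b=0$ if more than $20w$ are full. Given the types and $y_0$, the value $b(x_0)$ has mean zero. So $\E[b(x_0)y_0]=\E[b(x_0)g]=0$, and the quantity to be bounded is
\[
\E\big[b(x_0)(1-g)\one(\text{some readable message about $0$ is $1$})\big].
\]
Outside $E_1$ the integrand is zero, and the complement of $E_2$ contributes at least $-c$. On $E_1\cap E_2$, let $\tau$ be the full committee containing $0$ and put $o=(|T_\tau|-t)/\sqrt s$. The expectation given the types is
\[
\frac{1-g}2\,\E\Big[\clip\Sigma_\tau\cdot\min\Big\{1,\frac12+o+\frac12\clip\Sigma_\tau\Big\}\Big]\ge\frac{1-g}2\Big(\frac12\E[(\clip\Sigma_\tau)^2]-o\Big)\ge\frac1{32}-o .
\]
Here we used $1/2\le1-g\le1$ and $\E[(\clip\Sigma_\tau)^2]\ge\E[\Sigma_\tau^2-\Sigma_\tau^4/4]\ge1/4$. By Claim~\ref{cl:events}, the total is at least $\frac1{32}(\frac18-c)-2/(\kappa\sqrt s)-c\ge1/256-3c$.
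\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
By Claim~\ref{cl:test}, the class $\cB$ has complexity at most $n/C$ when $\kappa$ is small enough. Suppose that $L_\cD(\sM)\le L_\cD(\sA)+c$ on every distribution. Combine Claims~\ref{cl:close} and~\ref{cl:test}, and return to independent sampling. The average of $\MA_\cD(\sM)$ over Example~\ref{ex:hard} is then at least $1/256-4c-\sqrt{5c}>c$. So $\MA_\cD(\sM)>c$ for some $\cD$.
\end{proof}

\end{document}
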